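# UNIVERSALLY DIAGONAL-DOMINATING CURVATURE FOR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature-based community detection relies on the diagonal-dominating property: edges inside communities have higher curvature than edges between them. The Degree-Corrected Ricci Curvature (DCRC) has this property in balanced two-parameter block models. We ask whether some local curvature has it in *every* degree-corrected block model (DCBM), and how dense the network must be. We first show that no function of the two degrees and the number of common neighbors suffices, even in dense networks. We then construct a parameter-free curvature, the Self-Normalized Ricci Curvature (SNRC), from the ball of radius $r$ around an edge. Under conditions that allow polynomial heterogeneity in the degree parameters $\theta$, it is diagonal-dominating for every identifiable connectivity matrix when

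$$\theta_{\min}^3\,\|\theta\|_3^3\,\|\theta\|^{8r-4}\gg\log n .$$

This condition is necessary for every curvature of radius $r$, even one that knows $\theta$ and the connectivity matrix. When all degrees are of order $d$, the threshold is $d=(n^2\log n)^{1/(4r+1)}$, so the critical exponent for one-hop curvatures is $2/5$.

## 1 INTRODUCTION

Discrete curvatures describe the geometry of a network near an edge by a single number. Examples include the Forman curvature (FRC, Forman, 2003), the Ollivier curvature (ORC, Ollivier, 2009), the Balanced Forman curvature (BFC, Topping et al., 2021) and the Lower Ricci curvature (LRC, Park & Li, 2025). They are used to expose communities by deleting edges of low curvature (Sia et al., 2019).

The DCRC paper (Anonymous, n.d.) named the premise of this method the *diagonal-dominating property* and observed that degree heterogeneity can destroy it. Its remedy is to divide the number of common neighbors by the product of the degrees, a ratio also used as a similarity index by Leicht et al. (2006). It proves diagonal dominance for balanced communities with a two-parameter connectivity matrix, and concentration at average degree $d\gg\sqrt{n\log n}$.

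Correcting for degrees, however, does not correct for differences between the communities themselves. This raises our question: *is there a local curvature that is diagonal-dominating whatever the connectivity matrix, and at which sparsity?*

Several earlier results concern local methods in block models. Kotharkar (2026) proves concentration of the Lin–Lu–Yau curvature in the moderately dense, balanced two-block model. Sarkar et al. (2015) prove consistency of common neighbors, with a cleaning step for sparser graphs. Han et al. (2022) cluster from the depth-two view of one node, at degrees above $\sqrt n$. For general connectivity, Abbe & Sandon (2015) and Borgs et al. (2017) compare deeper neighborhoods. At degree $n^\xi$, the latter method uses radius $\lfloor1/\xi\rfloor$. We show that deciding whether an edge lies within a community needs exactly $r>1/(2\xi)-1/4$, about half of that radius. On the negative side, Kanade et al. (2014) rule out local algorithms when neighborhoods are trees. Our lower bound applies to neighborhoods with polynomially many cycles through the edge.

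Our contributions are as follows.

**Theory.** No curvature built from degrees and common-neighbor counts is diagonal-dominating in every DCBM (Theorem 1). For each radius, we give a necessary and sufficient condition on $\theta$ for such a curvature to exist, including the logarithmic factor (Theorems 3 and 4, Corollary 2).

**Methodology.** We introduce SNRC. Its population value is free of the degree parameters of the endpoints. It equals one within communities and is smaller than one between them, even if the connectivity matrix is singular or indefinite (Theorem 2).

**Application.** Pruning by SNRC recovers the communities exactly, without knowledge of their number (Corollary 3).

Two ideas are borrowed. Removing degree effects by a cosine is familiar from row-normalized spectral clustering (Qin & Rohe, 2013). That odd powers of the spectrum can cancel, while even powers cannot, is known in global testing by cycle counts (Jin et al., 2021), and Borgs et al. (2017) also use even powers. All proofs are in the Appendix.

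## 2 LIMITATIONS OF COUNTING CURVATURES

**Local curvatures.** Let $A$ be the adjacency matrix of a simple graph on $n$ nodes. Write $n_i$ for the degree of $i$ and $n_{ij}$ for the number of common neighbors of $i$ and $j$. For an edge $ij$ and a fixed integer $r\ge1$, let $B_r(ij)$ be the subgraph induced by the nodes within distance $r$ of $\{i,j\}$, with the edge $ij$ marked.

**Definition 1** (Local curvature). *A curvature of radius $r$ is a real-valued function $\kappa(ij)$ of $B_r(ij)$. It may depend on $n$ and on the names of the nodes. A counting curvature is a function of $(n,n_i,n_j,n_{ij})$ that is symmetric in $i,j$. A curvature is diagonal-dominating on a network if every within-community edge has strictly larger curvature than every between-community edge.*

FRC, Jaccard, LRC and $\mathrm{DCRC}(i,j)=n_{ij}/(n_in_j)$ are counting curvatures. BFC has radius one and ORC has radius two.

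**Definition 2** (DCBM, Karrer & Newman, 2011). *Each node has a label $z_i\in\{1,\dots,K\}$ and a degree parameter $\theta_i\in(0,1)$. The matrix $P\in[0,1]^{K\times K}$ is symmetric with unit diagonal. Put $\Omega_{ij}=\theta_i\theta_jP_{z_iz_j}$ for all $i,j$. The entries $A_{ij}$, $i<j$, are independent Bernoulli$(\Omega_{ij})$ variables.*

**A motivating example.** Take two communities of equal size, with $\theta_i=\sqrt\rho$ in the first, $\theta_i=3\sqrt\rho$ in the second, and $P_{12}=2/3$. The population DCRC is $10/(9n)$ inside the first community and $40/(33n)$ between the two. The second number is larger, so pruning dismantles a community before it removes any bridge.

No other formula in the same three counts solves the problem.

**Theorem 1** (No universal counting curvature). *Let $1/n\le\rho\le1/13$, and let the pairs $(z_i,t_i)$ be i.i.d. uniform on $\{1,2\}^2$. Put $\theta_i=t_i\sqrt\rho$ if $z_i=1$, $\theta_i=t_i\sqrt{3\rho}$ if $z_i=2$, and $P_{12}=1/\sqrt3$. Every counting curvature is diagonal-dominating with probability tending to zero.*

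## 3 SELF-NORMALIZED RICCI CURVATURE (SNRC)

Fix an edge $ij$ and let $a,b,w\in\{i,j\}$. Let $S^w_{ab}$ be the number of sequences $(x_1,\dots,x_{4r-1})$ of distinct nodes outside $\{i,j\}$ that form a path and satisfy

$$x_1\sim a,\qquad x_{2r}\sim w,\qquad x_{4r-1}\sim b. \tag{1}$$

Thus a neighbor of $w$ is joined to both $a$ and $b$ by paths of length $2r$. Every node of such a sequence lies within distance $r$ of $\{i,j\}$.

**Definition 3** (SNRC). *With a fraction read as zero when its denominator vanishes,*

$$\mathrm{SNRC}_r(i,j)=\frac12\sum_{w\in\{i,j\}}\frac{S^w_{ij}}{\sqrt{S^w_{ii}\,S^w_{jj}}}.$$

The population DCRC is an inner product of two connection profiles, and a vector can have a larger inner product with another vector than with itself. A cosine does not have this defect. The counts (1) estimate all three inner products of a cosine without leaving the ball.

For $r=1$ the formula is simple. Let $n'_{ua}$ and $n'_{uab}$ count the common neighbors outside $\{i,j\}$ of $\{u,a\}$ and of $\{u,a,b\}$. Then

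$$S^w_{ab}=\sum_{u\ne i,j}A_{uw}\,(n'_{ua}n'_{ub}-n'_{uab}),$$

which takes time linear in the size of $B_1(ij)$.

**3.1 The diagonal-dominating property of SNRC.** Write $\lambda=\|\theta\|^2$ and $\sigma=\|\theta\|_3^3$. Define diagonal matrices $G,\widetilde G$ by

$$G_{kk}=\lambda^{-1}\sum_{z_u=k}\theta_u^2,\qquad \widetilde G_{kk}=\sigma^{-1}\sum_{z_u=k}\theta_u^3 .$$

The population curvature $\mathrm{SNRC}_r^*$ is obtained by replacing $S^w_{ab}$ with

$$S^{w*}_{ab}=\sum_u\Omega_{uw}(\Omega^{2r})_{ua}(\Omega^{2r})_{ub}.$$

Let $q_1,\dots,q_K$ be the columns of $Q=P(GP)^{2r-1}$, and put $\langle x,y\rangle_k=\sum_m\widetilde G_{mm}P_{mk}x_my_m$.

**Theorem 2** (Population SNRC). *Suppose that no community is empty and that the rows of $P$ are distinct. If $z_i=k$, $z_j=\ell$ and $P_{k\ell}>0$, then*

$$\mathrm{SNRC}_r^*(i,j)=\frac{M_{k\ell}+M_{\ell k}}2,\qquad M_{k\ell}=\frac{\langle q_k,q_\ell\rangle_k}{\sqrt{\langle q_k,q_k\rangle_k\langle q_\ell,q_\ell\rangle_k}}.$$

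*This value equals one if $k=\ell$ and is strictly smaller than one otherwise.*

Communities with equal rows cannot be distinguished by any method, so the condition on $P$ is minimal.

**3.2 Population analysis of SNRC.** Two quantities govern the asymptotics:

$$\mu=\theta_{\min}^3\,\sigma\lambda^{4r-2},\qquad \nu=\theta_{\min}\,\sigma/\theta_{\max}^2 .$$

**Assumption 1.** *$K$ and $P$ are fixed, the rows of $P$ are distinct, and $G_{kk},\widetilde G_{kk}\ge c_0>0$ for all $k$.*

**Assumption 2.** *$\nu\ge n^\alpha$ for a constant $\alpha\in(0,1]$.*

Assumption 1 allows the communities to have different sizes and degree distributions. Assumption 2 prevents a few hubs from dominating the sum of $\theta_u^2$ over a neighborhood. It allows $\theta_{\max}/\theta_{\min}$ to grow polynomially. If all $\theta_i$ are of order $\sqrt{d/n}$, then $\nu\asymp d$ and $\mu\asymp d^{4r+1}/n^2$.

In Sections 3.2 and 3.3, constants depend only on $r,P,c_0,\alpha$.

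**Lemma 1.** *Suppose Assumptions 1–2 hold and $P_{z_iz_j}>0$. Put $\Lambda=\theta_a\theta_b\theta_w\sigma\lambda^{4r-2}$, so that $\Lambda\ge\mu$. Then:*

- *$c\Lambda\le S^{w*}_{ab}\le\Lambda$ and $\mathbb E S^w_{ab}=(1+O(1/\nu))S^{w*}_{ab}$.*
- *If $z_i\ne z_j$, then $\mathrm{SNRC}_r^*(i,j)\le1-\gamma$ for a constant $\gamma>0$.*

**3.3 Large-deviation bounds for SNRC.** The next result shows that $\mu$ is the effective sample size near the threshold.

**Theorem 3.** *Suppose Assumptions 1–2 hold and $P_{z_iz_j}>0$. For $0<\delta\le1$,*

$$\mathbb P\big(|\mathrm{SNRC}_r(i,j)-\mathrm{SNRC}_r^*(i,j)|>\delta\mid A_{ij}=1\big)\le Ce^{-c\delta^2\min\{\mu,\nu^{1/4}\}}+Cn^{-4}.$$

Taking $\delta=\gamma/3$ and applying a union bound gives the following.

**Corollary 1** (Diagonal dominance). *Under Assumptions 1–2, there is a constant $C$ such that, if $\mu\ge C\log n$, then $\mathrm{SNRC}_r$ is diagonal-dominating with probability $1-O(n^{-2})$.*

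**3.4 Optimality among all local curvatures.** The lower bound requires that the smallest degrees are not exceptional.

**Assumption 3.** *At least $c_1n$ nodes satisfy $\theta_i\le C_1\theta_{\min}$, for constants $c_1,C_1>0$.*

We use eight communities, indexed by the group $\{\pm1\}^3$ under coordinatewise multiplication, with identity $\mathbf 1$. With $\beta=3^{1/(2r+1)}$, let

$$P_{ss'}=f(ss'),\qquad f(s)=\frac{5+s_2+s_3+s_1(s_2+s_3+s_2s_3-\beta)}{10-\beta}. \tag{2}$$

We have $f(\mathbf 1)=1$. At the other points the numerator is $4\pm\beta$, $6+\beta$ or $2-\beta$. Since $1<\beta<2$, all off-diagonal entries of $P$ lie in $(0,1)$, so the model is strictly assortative.

**Theorem 4** (Lower bound). *Let $\theta$ satisfy Assumptions 2–3, let $P$ be given by (2), and let the labels be i.i.d. uniform. There are constants $c_*,C_*>0$ depending only on $r,\alpha,C_1$, and $c>0$ depending also on $c_1$, with the following property.*

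*Suppose $\mu\le c_*\log n$. For every curvature $\kappa$ of radius $r$, there is a number $\tau$ such that, with probability $1-o(1)$, at least*

$$c\,n^2\theta_{\min}^2e^{-C_*\mu}$$

*within-community edges have $\kappa\le\tau$, and at least that many between-community edges have $\kappa\ge\tau$. In particular, $\kappa$ is not diagonal-dominating. The $o(1)$ is uniform in $\theta$ and $\kappa$.*

**Corollary 2** (The threshold for universality). *Let $\theta$ satisfy Assumptions 2–3, and let the labels be i.i.d. uniform. The following are equivalent.*

1. *$\theta_{\min}^3\|\theta\|_3^3\|\theta\|^{8r-4}/\log n\to\infty$.*
2. *For every $K$ and every $P$ with distinct rows, $\mathrm{SNRC}_r$ is diagonal-dominating with probability tending to one.*
3. *For every such $K$ and $P$, some curvature of radius $r$, possibly depending on $\theta$ and $P$, is diagonal-dominating with probability tending to one.*

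**Remark.** The exponent has a heuristic explanation. Near the threshold, the ball is a tree with about $d$ branches, plus about $d^{2r+1}/n$ edges between its leaves. An isolated edge of this kind reveals only an entry of the odd power $P^{2r+1}$. In model (2), a diagonal and an off-diagonal entry of that power coincide. Further information arrives when two such edges meet the same branch. By the birthday problem, this requires $d^{2r+1}/n\gtrsim\sqrt d$, which is $\mu\gtrsim1$. These collisions are what (1) counts.

## 4 APPLICATIONS

**Community recovery by pruning.** Since all within-community edges have the same population value, the pruning threshold need not depend on $K$ or $P$.

**Corollary 3.** *Suppose Assumptions 1–2 hold, $\delta_n\to0$, and $\delta_n^2\min\{\mu,\nu^{1/4}\}/\log n\to\infty$. Delete all edges with $\mathrm{SNRC}_r<1-\delta_n$. With probability tending to one, the connected components of the remaining graph are the communities.*

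For example, $\delta_n=1/\log n$ works whenever $\mu\ge\log^4n$.

**Comparable degrees.** If all $\theta_i\asymp\sqrt{d/n}$ and $d$ grows polynomially, our results give the following table.

| Information used | Examples | Degrees at which a universal curvature exists |
|---|---|---|
| $n_i,n_j,n_{ij}$ | FRC, Jaccard, LRC, DCRC | none (Theorem 1) |
| radius 1 | BFC, $\mathrm{SNRC}_1$ | $d\gg n^{2/5}(\log n)^{1/5}$ |
| radius 2 | ORC, $\mathrm{SNRC}_2$ | $d\gg n^{2/9}(\log n)^{1/9}$ |
| radius $r$ | $\mathrm{SNRC}_r$ | $d\gg(n^2\log n)^{1/(4r+1)}$ |

Here the number of edges is of order $n^2\theta_{\min}^2$, so we also obtain the error rate below the threshold. In model (2), for $1\ll\mu\le c_*\log n$, the smallest expected fraction of edges misclassified by thresholding a curvature of radius $r$ is $e^{-\Theta(\mu)}$. SNRC attains this rate. If $\mu=O(1)$, every such rule misclassifies a positive fraction.

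**Power-law degrees.** Let $\theta_i=\sqrt{d/n}\,\min\{(n/i)^{2/3},n^{3/10}\}$ with $n^{1/5}\le d<n^{2/5}$. This is a truncated power law with exponent $5/2$ and average degree of order $d$. We have $\lambda\asymp dn^{3/20}$ and $\sigma\asymp d^{3/2}n^{-1/20}$. Hence $\nu\asymp dn^{-3/20}$ and, for $r=1$, $\mu\asymp d^5n^{-5/4}$.

The hubs therefore lower the one-hop threshold to $n^{1/4}(\log n)^{1/5}$. The condition $\theta_{\min}^2\|\theta\|^2\gg\log n$ used for DCRC fails throughout this range.

## 5 DISCUSSION

A single local curvature can be diagonal-dominating for every identifiable connectivity matrix. It must use more than degrees and triangles, but one hop is enough, and SNRC works at the lowest density that its radius permits.

Several limitations remain. First, the threshold concerns the worst connectivity matrix. Model (2) relies on an exact cancellation, and particular matrices may be easier. Second, we do not determine the constants in the error exponent. Third, Assumption 2 excludes neighborhoods dominated by a few hubs, where a different condition may be needed. Finally, our results are asymptotic, and we have not evaluated SNRC on data.

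## REFERENCES

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

Anonymous (n.d.). Degree-corrected Ricci curvature for networks. Manuscript.

Borgs, C., Chayes, J., Shah, D. and Yu, C. L. (2017). Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710.

Erdős, P. and Tetali, P. (1990). Representations of integers as the sum of $k$ terms. *Random Structures Algorithms* 1.

Forman, R. (2003). Bochner's method for cell complexes and combinatorial Ricci curvature. *Discrete Comput. Geom.* 29.

Han, X., Wang, Y. X. R. and Tong, X. (2022). Individual-centered partial information in social networks. arXiv:2010.00729.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Janson, S. (1990). Poisson approximation for large deviations. *Random Structures Algorithms* 1.

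Jin, J., Ke, Z. T. and Luo, S. (2021). Optimal adaptivity of signed-polygon statistics for network testing. *Ann. Statist.* 49.

Kanade, V., Mossel, E. and Schramm, T. (2014). Global and local information in clustering labeled block models. arXiv:1404.6325.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.

Kotharkar, V. (2026). LLY Ricci reweighting in stochastic block models: uniform curvature concentration and finite-horizon tracking. arXiv:2603.11060.

Leicht, E. A., Holme, P. and Newman, M. E. J. (2006). Vertex similarity in networks. *Phys. Rev. E* 73.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256.

Park, Y. J. and Li, D. (2025). Lower Ricci curvature for efficient community detection. *TMLR*.

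Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS*.

Sarkar, P., Chakrabarti, D. and Bickel, P. (2015). The consistency of common neighbors for link prediction in stochastic blockmodels. *NeurIPS*.

Sia, J., Jonckheere, E. and Bogdan, P. (2019). Ollivier-Ricci curvature-based method to community detection in complex networks. *Sci. Rep.* 9.

Spencer, J. (1990). Counting extensions. *J. Combin. Theory Ser. A* 55.

Topping, J., Di Giovanni, F., Chamberlain, B., Dong, X. and Bronstein, M. (2021). Understanding over-squashing and bottlenecks on graphs via curvature. arXiv:2111.14522.

Warnke, L. (2020). On the missing log in upper tail estimates. *J. Combin. Theory Ser. B* 140.

## A PROOFS

Throughout, $n$ is large and $\theta(U)=\sum_{u\in U}\theta_u$. We call $i$ and $j$ the roots. Since $\sigma\le\theta_{\max}\lambda$ and $\theta_{\max}<1$,

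$$\frac{\theta_{\max}}{\theta_{\min}\lambda}\le\frac{\theta_{\max}^2}{\theta_{\min}\sigma}=\frac1\nu,\qquad \frac{\theta_{\max}^2}{\lambda}\le\frac{\theta_{\max}^3}{\sigma}\le\frac1\nu,\qquad \nu\le\min\{\lambda,n\theta_{\min}\}. \tag{3}$$

We bound expected subgraph counts using $\Omega_{xy}\le\theta_x\theta_y$. Summing over a free node of degree two then gives a factor $\lambda$, and a free node of degree three gives $\sigma$.

We use three standard inequalities.

- **Janson (1990).** Let $S=\sum_xI_x$, where $I_x$ indicates that a set $E(x)$ of independent edges is present. Let $\Delta=\sum\mathbb E I_xI_{x'}$ over ordered pairs with $E(x)\cap E(x')\ne\emptyset$, including $x=x'$. Then $\mathbb P(S\le\mathbb ES-t)\le e^{-t^2/(2\Delta)}$ for $0\le t\le\mathbb ES$.
- **Harris (1960).** For decreasing events in independent edges, the probability of the intersection is at least the product of the probabilities.
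- **Bounded differences (McDiarmid, 1989).** Suppose $X$ is a function of independent variables, and changing the $u$th changes $X$ by at most $c_u$. Then $1\le\mathbb Ee^{-(X-\mathbb EX)}\le e^{\sum_uc_u^2/8}$. The first inequality is Jensen's.

### A.1 PROOF OF THEOREM 1

The edge probability is $3\rho t_ut_v$ if $z_u=z_v=2$, and $\rho t_ut_v$ otherwise. Fix $k\ge1$. Call a tuple $(i,j_0,\dots,j_k)$ of distinct nodes a *test star* if it induces a star centered at $i$, and the types $(z,t)$ are $(1,1)$ for $i$, $(2,1)$ for $j_0$, and $(1,2)$ for $j_1,\dots,j_k$.

Condition on a given tuple being a test star. The other nodes $x$ attach to it independently of each other. Given $t_x$, the variables $A_{xi},A_{xj_1},\dots,A_{xj_k}$ are independent, and are jointly independent of $(z_x,A_{xj_0})$. Each $A_{xj_s}$ with $s\ge1$ has mean $2\rho t_x$. Averaging over $z_x$, the variable $A_{xj_0}$ has mean $(\rho t_x+3\rho t_x)/2=2\rho t_x$ as well.

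The triples $(n_i,n_{j_s},n_{ij_s})$, $0\le s\le k$, are therefore exchangeable. The event $\mathcal D$ of diagonal dominance forces $\kappa(ij_0)$ to be the unique minimum of the $\kappa(ij_s)$. It thus has conditional probability at most $1/(k+1)$. If $Y$ is the number of test stars, then $\mathbb E[Y1_{\mathcal D}]\le\mathbb EY/(k+1)$, and so

$$\mathbb P(\mathcal D)\le\frac1{k+1}+\mathbb E\Big|\frac Y{\mathbb EY}-1\Big|.$$

We have $\mathbb EY\asymp n^{k+2}\rho^{k+1}$. Disjoint tuples give independent events. Two stars sharing $s\ge1$ nodes share at most $s-1$ edges, so such pairs contribute $O((\mathbb EY)^2n^{-s}\rho^{1-s})=O((\mathbb EY)^2/n)$ to the variance. Hence $\limsup\mathbb P(\mathcal D)\le1/(k+1)$ for every $k$. $\square$

### A.2 PROOF OF THEOREM 2

Matrix multiplication gives $(\Omega^{2r})_{uv}=\lambda^{2r-1}\theta_u\theta_vQ_{z_uz_v}$. Therefore

$$S^{w*}_{ab}=\theta_a\theta_b\theta_w\,\sigma\lambda^{4r-2}\,\langle q_{z_a},q_{z_b}\rangle_{z_w}. \tag{4}$$

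Keeping only the terms in which all intermediate labels equal $m=z_w$, we get

$$\langle q_{z_a},q_{z_b}\rangle_m\ge\widetilde G_{mm}G_{mm}^{4r-2}P_{mz_a}P_{mz_b}>0. \tag{5}$$

The formula follows. Clearly $M_{kk}=1$, and $M_{k\ell}\le1$ by Cauchy–Schwarz.

Suppose $M_{k\ell}=1$ with $k\ne\ell$. The form $\langle\cdot,\cdot\rangle_k$ gives positive weight to the coordinates $k$ and $\ell$. Equality in Cauchy–Schwarz then gives $s>0$ such that $x=e_k-se_\ell$ satisfies $(Qx)_k=(Qx)_\ell=0$. Hence $x'Qx=0$.

With the symmetric matrix $B=G^{1/2}PG^{1/2}$, we have $x'Qx=\|B^rG^{-1/2}x\|^2$. Thus $BG^{-1/2}x=0$, that is, $Px=0$. Coordinates $k$ and $\ell$ of this equation read $1=sP_{k\ell}$ and $P_{k\ell}=s$. So $s=1$, and rows $k$ and $\ell$ of $P$ are equal, a contradiction. $\square$

### A.3 PROOF OF LEMMA 1

The entries of $Q$ lie in $[0,1]$, so (4) and (5) give the bounds on $S^{w*}_{ab}$.

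The quantity $S^{w*}_{ab}$ is the sum, over *all* sequences $(x_1,\dots,x_{4r-1})$, of the product of $\Omega$ along the required edges. It exceeds $\mathbb ES^w_{ab}$ by the terms with a repeated entry or an entry in $\{i,j\}$. In the upper bound $\Lambda$, each such constraint replaces a factor $\lambda$ by at most $2\theta_{\max}^2$, or the factor $\sigma$ by at most $2\theta_{\max}^3$. By (3), the difference is $O(\Lambda/\nu)$.

Finally, $M_{k\ell}$ is continuous in $(G,\widetilde G)$ on the compact set allowed by Assumption 1. For $k\ne\ell$ with $P_{k\ell}>0$, Section A.2 shows that it is below one everywhere on that set. This gives $\gamma$. $\square$

### A.4 PROOF OF THEOREM 3

We follow the scheme for extension counts of Spencer (1990), with a disjoint-family bound for the upper tail (Erdős & Tetali, 1990; Warnke, 2020).

The claim is trivial for $\mu<1$, so assume $\mu\ge1$. Fix $a,b,w$ and write $S=S^w_{ab}$, which is independent of $A_{ij}$. For a sequence $x$ of distinct nodes outside $\{i,j\}$, let $E(x)$ be its $4r+1$ required edges. We call the three edges in (1) *root edges*, and we call $x$ *present* if all of $E(x)$ is.

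**Overlaps.** We claim that, for any set $Y$ of a bounded number of node pairs,

$$\sum_{x:\ E(x)\cap Y\ne\emptyset,\ E(x)\not\subseteq Y}\ \ \prod_{uv\in E(x)\setminus Y}\Omega_{uv}\le C\Lambda\nu^{-1/2}. \tag{6}$$

Fix the nonempty proper set $J$ of pattern edges that fall in $Y$, and fix the nodes at the positions that $J$ touches. There are boundedly many such choices. Bound the parameters of these nodes by $\theta_{\max}$, and sum freely over the other positions.

The path edges in $J$ split the touched positions into connected runs. Consider a run with $v$ positions and $t$ root edges in $J$. Relative to $\Lambda$, it contributes a factor of at most

$$\frac{\theta_{\max}^{3-t}}{\theta_{\min}^t\,\sigma\lambda^{v-1}}\quad\text{if it contains position }2r,\qquad\frac{\theta_{\max}^{2-t}}{\theta_{\min}^t\,\lambda^v}\quad\text{otherwise}.$$

Indeed, the positions in the run have total degree $2v+1$ or $2v$, respectively, and $J$ uses $2(v-1)+t$ of it.

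If $t\le1$, the factor is at most $1/\nu$ by (3). If $t=2$, the run contains position $2r$ and $v\ge2r$, so the factor is at most

$$\frac{\theta_{\max}}{\theta_{\min}^2\sigma\lambda^{2r-1}}=(\mu\nu)^{-1/2}\le\nu^{-1/2}.$$

The case $t=3$ would make $J$ the whole pattern. This proves (6).

**Lower tail.** Applying (6) with $Y=E(x')$ for each $x'$ gives $\Delta\le C\Lambda(1+\Lambda\nu^{-1/2})$. By Janson's inequality and Lemma 1,

$$\mathbb P(S\le(1-\delta)\mathbb ES)\le e^{-c\delta^2\min\{\Lambda,\nu^{1/2}\}}.$$

**Upper tail.** For a node pair $e$, let $Z_e$ count the sequences with $e\in E(x)$ and all of $E(x)\setminus\{e\}$ present. Fix an integer $k\ge24/\alpha$. Count the tuples $(x^1,\dots,x^k)$ of such sequences for which

$$E(x^s)\not\subseteq\{e\}\cup E(x^1)\cup\dots\cup E(x^{s-1})\quad\text{for every }s.$$

At each step at most a constant number $k_0$ of sequences is excluded, so there are at least $(Z_e-k_0)_+^k$ tuples. Applying (6) $k$ times bounds their expected number by $(C\Lambda\nu^{-1/2})^k$. By Markov's inequality,

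$$\mathbb P(Z_e>k_0+\Lambda\nu^{-1/4})\le C\nu^{-k/4}\le Cn^{-6}.$$

Outside an event of probability $Cn^{-4}$, each present sequence therefore shares an edge with at most $R=(4r+1)(k_0+\Lambda\nu^{-1/4})$ present sequences, itself included.

Suppose that this holds and that $S\ge(1+\delta)\mathbb ES$. Put $s=\lceil\delta\,\mathbb ES/(2R)\rceil$. Greedy selection gives at least $((1+\delta/2)\mathbb ES)^s$ ordered $s$-tuples of present sequences with disjoint edge sets. By independence, the expected number of these tuples is at most $(\mathbb ES)^s$. Hence

$$\mathbb P(S\ge(1+\delta)\mathbb ES)\le(1+\delta/2)^{-s}+Cn^{-4}\le e^{-c\delta^2\min\{\Lambda,\nu^{1/4}\}}+Cn^{-4}.$$

**Conclusion.** The theorem is trivial if $\delta\le\nu^{-1/8}$. Otherwise, the relative bias $O(1/\nu)$ in Lemma 1 is negligible compared with $\delta$. Apply both tail bounds to the six counts, with a small constant multiple of $\delta$, and use $\Lambda\ge\mu$ and $M_{k\ell}\le1$. $\square$

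### A.5 PROOF OF THEOREM 4

We take $c_*\le1$. Call a node *low* if $\theta_i\le C_1\theta_{\min}$, and put

$$\varepsilon=\theta_{\min}\theta_{\max}\lambda^{2r-1}=\sqrt{\mu/\nu}\le n^{-\alpha/3}.$$

In Steps 1–4, constants depend only on $r$ and $C_1$.

**Step 0: the cancellation.** Let $g_0=(-1,1,1)$. Expanding $f=\sum_\chi\hat f(\chi)\chi$ in characters gives

$$(P^{2r+1})_{ss'}=8^{2r}\sum_\chi\hat f(\chi)^{2r+1}\chi(ss').$$

The characters with $\chi(g_0)=-1$ are $s_1,s_1s_2,s_1s_3,s_1s_2s_3$. Their coefficients are proportional to $-\beta,1,1,1$, and $3-\beta^{2r+1}=0$. Therefore

$$(P^{2r+1})_{ss'}\ \text{takes the same value for all }s,s'\text{ with }ss'\in\{\mathbf 1,g_0\}. \tag{7}$$

**Step 1: the skeleton of a ball.** Let $i,j$ be low, and condition on all labels and on $A_{ij}=1$. Let $D_t$ be the set of nodes at distance $t$ from $\{i,j\}$, and let $I=D_0\cup\dots\cup D_{r-1}$. The *skeleton* $T$ consists of the edges with an endpoint in $I$. Pairs of nodes in $D_r$ are called *outer*.

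If $T$ is a tree, the *branch* of $u\in D_1$ consists of $u$ and its descendants. Let $W_u$ be the total $\theta$-weight of its nodes in $D_r$, and let $W=\sum_uW_u$. Call $T$ *regular* if it is a tree and

$$\theta(I)\le C_2\theta_{\min}\lambda^{r-1},\qquad W\le C_2\theta_{\min}\lambda^r,\qquad\sum_uW_u^2\le C_2\theta_{\min}\sigma\lambda^{2r-2}. \tag{8}$$

We show that $T$ is regular with probability at least $1/2$ when $C_2$ is large.

If $T$ is not a tree, take an edge of $T$ outside a breadth-first tree containing $ij$, and follow the tree from its two endpoints to the roots. The result is one of two graphs:

- a path or cycle with both ends in $\{i,j\}$ and between $1$ and $2r-1$ other nodes;
- a cycle joined to a root by a nonempty path, with one node of degree three and at most $2r-3$ nodes of degree two.

Their expected numbers are $O(\theta_{\min}^2\lambda^{2r-1})$ and $O(\theta_{\min}\sigma\lambda^{2r-3})$. Both are $O(\varepsilon)$.

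Summing over paths gives $\mathbb E\theta(D_t)\le2C_1\theta_{\min}\lambda^t$. Summing over pairs of paths from one root that share exactly their first $t$ edges gives

$$\mathbb E\Big[\sum_uW_u^2;\ T\text{ is a tree}\Big]\le2C_1\theta_{\min}\sum_{t=1}^r\sigma\lambda^{2r-t-1}\le2rC_1\theta_{\min}\sigma\lambda^{2r-2}.$$

Markov's inequality now proves the claim. For a regular skeleton with node set $V$, (8) implies

$$\theta(I)\theta(V)+\lambda\theta(I)^2+\sum_uW_u^2=O(\varepsilon),\qquad W^2\sum_uW_u^2=O(\mu). \tag{9}$$

**Step 2: balls without collisions.** Call a branch *matched* if it meets an outer edge. Call a ball with low roots *good* if its skeleton is regular and:

(a) every outer edge joins two different branches, and no branch meets two outer edges;

(b) $W\sum_{u\text{ matched}}W_u\le C_3\mu$.

Given the labels and a regular skeleton, the outer edges are independent with probabilities $\Omega_{xy}$. Condition (a) forbids single edges whose probabilities sum to at most $\sum_uW_u^2=O(\varepsilon)$. It also forbids pairs of edges whose probabilities sum to at most $\sum_u(W_uW)^2=O(\mu)$. Each forbidden event has probability at most $\sum_uW_u^2\le1/2$.

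Branch $u$ is matched with probability at most $W_uW$. By (9) and Markov's inequality, (b) has probability at least $1/2$ when $C_3$ is large.

All these conditions are decreasing in the outer edges. Harris's inequality and the bound $1-p\ge e^{-2p}$ for $p\le1/2$ give

$$\mathbb P(B_r(ij)\text{ is good}\mid z,\ A_{ij}=1)\ge ce^{-C\mu}. \tag{10}$$

**Step 3: the probability of a given ball.** We now remove all conditioning. For a good ball $H$ with marked edge $ij$ and node set $V$, and for $g\in\{\mathbf 1,g_0\}$, let $\mathcal E_g(H)$ be the event

$$\{A_{ij}=1,\ B_r(ij)=H,\ z_iz_j=g\},$$

and let $p_g(H)$ be its probability. The ball equals $H$ exactly when $A$ agrees with $H$ on $V$ and no edge joins $I$ to the complement of $V$.

Fix the labels on $V$. The required non-edges between $I$ and $V$ have joint probability $1-O(\theta(I)\theta(V))$. Let $\bar f$ be the average of $f$. The nodes $y\notin V$ have independent uniform labels, so they independently avoid $I$, with probabilities

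$$1-\bar f\theta_y\theta(I)+O(\theta_y^2\theta(I)^2).$$

By (9), the product of all these factors is $(1+O(\varepsilon))e^{-\bar f\|\theta\|_1\theta(I)}$, uniformly in the labels on $V$. Thus

$$p_g(H)=(1+O(\varepsilon))\,e^{-\bar f\|\theta\|_1\theta(I)}\ \mathbb E\Big[1_{\{z_iz_j=g\}}\prod_{xy\in H}\Omega_{xy}\prod_{\text{outer }xy\notin H}(1-\Omega_{xy})\Big]. \tag{11}$$

For node-disjoint good balls $H,H'$, the same calculation applies with $I\cup I'$ and $V\cup V'$, which satisfy the weight bounds in (8) up to a factor of two. Pairs between $D_r$ and $D_r'$ are unconstrained, and the labels on $V$ and $V'$ are independent. Hence

$$\mathbb P(\mathcal E_g(H)\cap\mathcal E_g(H'))=(1+O(\varepsilon))\,p_g(H)\,p_g(H'). \tag{12}$$

**Step 4: a good ball reveals little about $g$.** Let $X=\sum\Omega_{xy}$, summed over the outer pairs that join two different unmatched branches. All these pairs are non-edges of $H$. The sum of $\Omega_{xy}$ over the other outer pairs is at most

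$$\sum_uW_u^2+W\sum_{u\text{ matched}}W_u=O(1+\mu).$$

The sum of $\Omega_{xy}^2$ over all outer pairs is at most $(\sum_uW_u^2)^2=o(1)$. So the last product in (11) equals $e^{-X+O(1+\mu)}$, uniformly in the labels.

Fix root labels with $z_iz_j=g$. Reweight the uniform law of the other labels on $V$ by the density $\prod_{xy\in T\setminus\{ij\}}f(z_xz_y)/\bar f$. Under the new law $\widetilde{\mathbb P}$, labels pass down the tree by the symmetric Markov kernel $P/(8\bar f)$, and the branches are independent. If $x,y\in D_r$ lie in different branches, below roots $a,b\in\{i,j\}$, then

$$\widetilde{\mathbb E}f(z_xz_y)=(8\bar f)^{-2r}(P^{2r+1})_{z_az_b}=:\phi>0.$$

By (7), $\phi$ does not depend on $a$, $b$, the root labels, or $g$.

By (a), the outer edges use disjoint pairs of branches, and $X$ uses none of those branches. If $H$ has $h$ outer edges, then

$$\widetilde{\mathbb E}\Big[e^{-X}\prod_{\text{outer }xy\in H}f(z_xz_y)\Big]=\phi^h\,\widetilde{\mathbb E}e^{-X}.$$

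The mean $\widetilde{\mathbb E}X=\phi\sum\theta_x\theta_y$ depends only on $H$. Changing the labels in branch $u$ changes $X$ by at most $W_uW$. The bounded-differences inequality and (9) give $\widetilde{\mathbb E}e^{-X}=e^{-\widetilde{\mathbb E}X+O(\mu)}$.

The only other dependence on $g$ in (11) is the positive constant $f(g)$, which comes from the edge $ij$. Consequently,

$$p_{g_0}(H)=e^{O(1+\mu)}\,p_{\mathbf 1}(H)\qquad\text{for every good }H. \tag{13}$$

**Step 5: many edges are in the wrong order.** Put $N_0=n^2\theta_{\min}^2$. By (3), $N_0\ge n^{2\alpha}$. Give each good ball the mass $\omega(H)=\min\{p_{\mathbf 1}(H),p_{g_0}(H)\}$. For a pair of low nodes, $\mathbb P(A_{ij}=1,z_i=z_j)=\theta_i\theta_j/8$. By Assumption 3, (10) and (13), the total mass is at least $cN_0e^{-C_*\mu}$, where $C_*$ depends only on $r$ and $C_1$.

Let $\tau$ be a median of $\kappa(H)$ under $\omega$. Define, with sums over good balls,

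$$N^-=\sum_{\kappa(H)\le\tau}1_{\mathcal E_{\mathbf 1}(H)},\qquad N^+=\sum_{\kappa(H)\ge\tau}1_{\mathcal E_{g_0}(H)}.$$

The first counts within-community edges with $\kappa\le\tau$. The second counts between-community edges with $\kappa\ge\tau$. Both have mean at least half the total mass.

Let $N$ be either count. By (12), pairs of disjoint balls contribute at most $(1+O(\varepsilon))(\mathbb EN)^2$ to $\mathbb EN^2$. If two balls intersect, their marked edges coincide, share one endpoint, or are disjoint and joined by a path of length at most $2r$. For edges with low endpoints, the expected numbers of such pairs are respectively

$$O(N_0),\qquad O(N_0^2/n),\qquad O(N_0^2\theta_{\min}^2\lambda^{2r-1}).$$

All three are $O(N_0^2n^{-\alpha/3})$. Therefore

$$\frac{\mathrm{Var}(N)}{(\mathbb EN)^2}\le C\varepsilon+Cn^{-\alpha/3}e^{2C_*\mu}.$$

With $c_*=\min\{1,\alpha/(12C_*)\}$, this is $O(n^{-\alpha/6})$. By Chebyshev's inequality, both counts exceed half their means with probability $1-O(n^{-\alpha/6})$. $\square$

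### A.6 PROOF OF COROLLARY 2

Assume statement 1. The variables $G_{kk}$ and $\widetilde G_{kk}$ have mean $1/K$ and, by (3), variance at most $1/\nu$. So Assumption 1 holds with probability tending to one, and Corollary 1 gives statement 2. Statement 2 implies statement 3.

Suppose statement 1 fails, so that $\mu\le C'\log n$ along a subsequence. Let $P$ be block diagonal with $L$ copies of (2), where $L$ is a large constant. Its rows are distinct. Let $U$ be the set of nodes whose labels lie in the first copy. By Chebyshev's inequality and (3), with probability tending to one, $U$ contains at least $c_1n/(2L)$ low nodes and

$$|U|\le\frac{2n}L,\qquad\sum_{u\in U}\theta_u^2\le\frac{2\lambda}L,\qquad\frac\sigma{2L}\le\sum_{u\in U}\theta_u^3\le\frac{2\sigma}L.$$

The parameters on $U$ then satisfy Assumption 2 with exponent $\alpha/2$, and Assumption 3 with constants $c_1/4$ and $C_1$. Their value of $\mu$ is at most $C_1^3(2/L)^{4r-1}C'\log n$. The corresponding $c_*$ does not depend on $L$, so this is at most $c_*\log|U|$ once $L$ is large.

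Given $U$, its labels are i.i.d. uniform on the first copy. No edge leaves $U$, so the balls around its edges lie inside it. By Theorem 4, every curvature of radius $r$ fails along the subsequence with probability tending to one. Hence statement 3 fails. $\square$

### A.7 PROOF OF COROLLARY 3

By Theorems 2 and 3, Lemma 1 and a union bound, with probability tending to one the deleted edges are exactly the between-community edges. It remains to show that each community $\mathcal C$ induces a connected graph.

By Assumption 1 and (3), $\theta_{\min}\theta(\mathcal C)\ge c_0\theta_{\min}\lambda/\theta_{\max}\ge c_0\nu$. If $\mathcal C$ is disconnected, some nonempty $U\subset\mathcal C$ with $\theta(U)\le\theta(\mathcal C)/2$ has no edge to $\mathcal C\setminus U$. For a given $U$, this has probability at most $e^{-\theta(U)\theta(\mathcal C)/2}\le e^{-c_0\nu|U|/2}$. The sum over all $U$ is at most $\sum_{s\ge1}(ne^{-c_0\nu/2})^s=o(1)$. $\square$
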